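\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fpras}{\mathsf{FPRAS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bchi}{\overline{\chi}}

\title{Flip Dynamics for Sampling Equitable Colorings:\\
Reaching $\Delta+1$ Colors on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

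\begin{abstract}
A proper $k$-coloring is equitable if the sizes of its color classes differ by at most one. Hajnal and Szemer\'edi (1970) proved that a graph of maximum degree $\Delta$ has an equitable $k$-coloring whenever $k\geq\Delta+1$. Kuchukova, Perkins, and Povill (2026) showed how to sample such colorings for fixed $k>2\Delta$. We close the gap between existence and sampling on bounded-degree graphs: for every fixed $\Delta$ and all $k\geq\Delta+1$, we give a polynomial-time approximate sampler and an $\fpras$ for equitable $k$-colorings. The exponent of the running time is an absolute constant. The algorithms remain polynomial for growing $\Delta$ provided that at least $(32\Delta)^{100}$ vertices lie outside the components isomorphic to $K_k$, or that $k\geq32\Delta$. Our main algorithm draws an unconstrained coloring from the flip dynamics, using a recent inequality of Mizgerd. It then balances the color classes in $k-1$ rounds of flips, which we prove distort the distribution very little.
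\end{abstract}

\section{Introduction}

Global constraints are a basic obstacle for random sampling, and one of the most studied global constraints in graph theory asks that a coloring use all colors equally often. Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. Let $\Omega$ be the set of its proper colorings $\sigma:V\to[k]$, and let $\mu$ be the uniform distribution on $\Omega$. The \emph{size vector} $s(\sigma)$ has entries $s_c(\sigma)=|\sigma^{-1}(c)|$, and we write $\Omega_y=\{\sigma\in\Omega:s(\sigma)=y\}$. A proper coloring is \emph{equitable} if the entries of its size vector differ by at most one.

The Hajnal--Szemer\'edi theorem~\cite{HS} states that an equitable coloring exists whenever $k\geq\Delta+1$, and the clique $K_{\Delta+1}$ shows that this bound is best possible. One such coloring can be found in polynomial time~\cite{KKMS}. We ask whether the same number of colors suffices to find a \emph{random} one, and to count them. By an \emph{approximate sampler} for a set we mean an algorithm whose output, on input $\eps>0$, is within total variation distance $\eps$ of uniform. An $\fpras$ estimates the size of the set within a factor $1\pm\eps$, with probability at least $3/4$, in time $\poly(n,1/\eps)$.

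Without the size constraint these problems have a long history. Jerrum~\cite{Jerrum} proved rapid mixing of the single-site Glauber dynamics for $k>2\Delta$. Vigoda~\cite{Vigoda} reached $k>(11/6)\Delta$ with the \emph{flip dynamics}, which exchanges the two colors on a maximal two-colored connected set, called a \emph{cluster}. Chen et al.~\cite{CDMPP} lowered the ratio slightly, and Carlson and Vigoda~\cite{CV} lowered it to $1.809$ for $\Delta\geq125$. Very recently, Boban et al.~\cite{Boban} proved optimal mixing of the Glauber dynamics for $k\geq(1+\delta)\Delta$ and large $\Delta$, and Mizgerd~\cite{Mizgerd} proved polynomial mixing for all $k\geq\Delta+2$. (He reports an independent proof by Shi and Shao.) Mizgerd's argument is again based on flips.

Far less is known once the class sizes are fixed. Kuchukova, Perkins, and Povill~\cite{KPP} sample equitable colorings for fixed $k>2\Delta$. They derive a local central limit theorem for $s(\sigma)$ from a zero-free region and apply rejection sampling, in the spirit of work on independent sets of a given size~\cite{DP,JPSS}. There are two difficulties in going further. First, the new mixing results do not supply a zero-free region. Second, for fixed $k$ a random coloring is typically equitable with probability only of order $n^{-(k-1)/2}$, so the exponent of plain rejection sampling grows with $k$. Our main result overcomes both difficulties. We assume $k\leq n$, since otherwise the equitable colorings are just the injective maps.

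\begin{theorem}\label{thm:main}
Let $G$ be a graph on $n$ vertices with maximum degree $\Delta\geq1$, let $\Delta+1\leq k\leq n$, and suppose that no component of $G$ is isomorphic to $K_k$. If
\[
n\geq(32\Delta)^{100}\qquad\text{or}\qquad k\geq32\Delta,
\]
then there is an $\fpras$ for the equitable $k$-colorings of $G$, and an approximate sampler with running time $\poly(n,1/\eps)$. The polynomials do not depend on $\Delta$ or $k$.
\end{theorem}

A component $K_k$ uses every color once, so it can be colored separately. This settles the bounded-degree case.

\begin{corollary}\label{cor:main}
For every graph of maximum degree $\Delta$ and every $k$ with $\Delta+1\leq k\leq n$, equitable $k$-colorings can be approximately sampled and approximately counted in time $C(\Delta)+\poly(n,1/\eps)$. Here $C(\Delta)$ depends only on $\Delta$, and the polynomial does not depend on $\Delta$ or $k$.
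\end{corollary}

For even $k$ with $4\leq k<\Delta$ there is no $\fpras$ unless $\mathsf{NP}=\mathsf{RP}$; see Remark~\ref{rem:hard}. Our analysis also determines asymptotically the fraction of colorings that are equitable. This is a local central limit theorem whose dimension may grow as a power of $n$.

\begin{theorem}\label{thm:lclt}
Let $k\geq\max\{3,\Delta+1\}$ and $n\geq k^{100}$, and suppose that no component of $G$ is isomorphic to $K_k$. Put $\bchi=\E_\mu[(s_1-s_2)^2]$. Then $n/k^3\leq\bchi\leq2kn$. For every $y\in\mathbb Z^k$ with $\sum_cy_c=n$ and $\max_c|y_c-n/k|\leq n^{0.51}$,
\[
\frac{|\Omega_y|}{|\Omega|}=\bigl(1+O(n^{-0.06})\bigr)\,
\frac{\sqrt k}{(\pi\bchi)^{(k-1)/2}}\,
\exp\Bigl(-\frac1{\bchi}\sum_{c=1}^k(y_c-n/k)^2\Bigr),
\]
where the implied constant is absolute.
\end{theorem}

We have not optimized the constants $32$ and $100$. We do not obtain a polynomial running time in the remaining range, where $k<32\Delta$ and $\Delta$ exceeds a small power of the number of vertices outside the $K_k$ components.

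\subsection{Proof Overview}

Suppose that $k$ is at most a small power of $n$, and let $y$ be the desired size vector. We draw $\sigma$ from $\mu$ and repair it, one color at a time. In round $c$ we flip a random collection of the clusters with colors $c$ and $k$, chosen uniformly among the collections that leave exactly $y_c$ vertices with color $c$. After $k-1$ rounds the size vector is $y$.

The bias introduced by a round is a ratio of two point probabilities of a sum $\sum_S\pm d_S$ with independent signs. Here $d_S$ is the difference between the sizes of the two sides of the cluster $S$. If this sum is locally Gaussian, then the bias depends on the clusters only through the variance $\chi=\sum_Sd_S^2$. If moreover $\chi$ is concentrated, then the bias is essentially a function of the size vector, and it telescopes over the rounds. A final rejection step, which accepts with constant probability, removes the remaining error.

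We therefore need three facts about a random coloring with as few as $\Delta+1$ colors: Lipschitz functions concentrate, many clusters are single vertices, and no cluster is large. The first follows from Mizgerd's inequality, and the second from a local flip. For the third, we explore a cluster with colors $a,b$ and compare its size with the number of its edges to a third color $c$. The difference is bounded by two simple random walks and an error term. The error term changes sign when $a$ and $b$ are exchanged \emph{outside} the cluster, so it can be discarded at the cost of a factor two.

When $k\geq32\Delta$ the number of rounds may be too large for this approach. In that case we analyze directly a chain that swaps the colors of two vertices.

Section~\ref{sec:prelim} collects the facts about the flip dynamics that we need. Section~\ref{sec:clusters} studies the clusters of a random coloring, and Section~\ref{sec:balance} analyzes the balancing rounds and proves the main results. The case $k\geq32\Delta$ is treated in Section~\ref{sec:many}.

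\section{Preliminaries}\label{sec:prelim}

Until the end of Section~\ref{subsec:algorithm} we assume $k\geq\max\{3,\Delta+1\}$. Expectations, norms, and inner products refer to $\mu$ unless stated otherwise. We write $N(v)$ for the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $H(\sigma,\tau)$ for the Hamming distance.

\subsection{Clusters and Fibers}

Let $\sigma\in\Omega$ and let $\alpha=\{a,b\}$ be a pair of colors. An \emph{$\alpha$-cluster} is a component of $G[\sigma^{-1}(\alpha)]$, considered together with the pair $\alpha$. \emph{Flipping} a cluster $S$ exchanges its two colors and gives a proper coloring $\sigma^S$. Each vertex lies in $k-1$ clusters, so the sum over all clusters of $\sigma$ satisfies
\begin{equation}\label{eq:total}
\sum_S|S|=(k-1)n.
\end{equation}

The \emph{$\alpha$-fiber} of $\sigma$ is the set of colorings obtained by flipping any collection of $\alpha$-clusters. The $\alpha$-fibers partition $\Omega$. Each cluster $S$ is a connected bipartite graph. Let $d_S\geq0$ be the difference between the sizes of its sides. Fix a side of maximum size, and let $\xi_S=1$ if that side has color $a$ and $\xi_S=-1$ otherwise. Conditional on the fiber, the signs $\xi_S$ are independent and uniform, and
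\begin{equation}\label{eq:signs}
s_a-s_b=\sum_{\alpha\text{-clusters }S}\xi_Sd_S.
\end{equation}
The conditional variance $\chi_\alpha=\sum_Sd_S^2$ is constant on each fiber. By symmetry among the colors, $\E\chi_\alpha=\bchi$ for every pair $\alpha$.

\subsection{Flip Dynamics}

A step of the flip dynamics picks $v\in V$ and $c\in[k]$ uniformly. If $c=\sigma(v)$ it does nothing. Otherwise it flips the $\{\sigma(v),c\}$-cluster containing $v$ with probability $P_\ell/\ell$, where $\ell$ is the size of that cluster. We take $P_\ell=1/\ell$ for all $\ell\geq1$, so a given cluster $S$ is flipped with probability $1/(nk|S|)$.

To state the result that we use from~\cite{Mizgerd}, expand a function $f:\Omega\to\mathbb R$ on each $\alpha$-fiber as
\[
f=\sum_{\cA}\widehat f_\alpha(\cA)\prod_{S\in\cA}\xi_S,
\]
where $\cA$ ranges over sets of $\alpha$-clusters. If some cluster in $\cA$ is a tree, let $T_\cA$ be a smallest one, with ties broken by a fixed order on vertex sets. Let $L_\alpha$ be the operator that multiplies the term of $\cA$ by $1/|T_\cA|$, or by zero if $\cA$ contains no tree. It is self-adjoint and positive semidefinite. Put $L=\sum_\alpha L_\alpha$. In what follows, sums over $\cA$ include only sets containing a tree, and $\partial T$ is the set of edges with exactly one endpoint in $T$.

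\begin{theorem}[{Mizgerd~\cite[Lemma 2.2, with no marked vertices]{Mizgerd}}]\label{thm:three}
Consider the uniform distribution on the proper $3$-colorings of any $3$-colorable graph, with no assumption on its degrees. Every function $f$ satisfies
\[
\|Lf\|^2\geq\E\sum_{\alpha,\cA}\frac{|T_\cA|+2-|\partial T_\cA|}{2|T_\cA|^2}\,\widehat f_\alpha(\cA)^2 .
\]
\end{theorem}

Mizgerd deduces a spectral gap for $L$ when $k\geq\Delta+2$. Since we need $k=\Delta+1$, we repeat his short computation. We then check irreducibility by the argument of Las Vergnas and Meyniel~\cite{LM}.

\begin{lemma}\label{lem:poincare}
Every $f:\Omega\to\mathbb R$ satisfies
\[
\Var(f)\leq\frac12\,\E\sum_S\frac{(f(\sigma)-f(\sigma^S))^2}{|S|},
\]
where the sum is over all clusters of $\sigma$.
\end{lemma}

\begin{proof}
If $\alpha$ and $\beta$ are disjoint, then $L_\alpha$ and $L_\beta$ commute, so $\langle L_\alpha f,L_\beta f\rangle\geq0$. Each pair of colors lies in $k-2$ triples, and two distinct intersecting pairs lie in exactly one. Hence
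\[
\|Lf\|^2\geq\sum_{J\subseteq[k],\,|J|=3}\Bigl\|\sum_{\alpha\subset J}L_\alpha f\Bigr\|^2-(k-3)\sum_\alpha\|L_\alpha f\|^2 .
\]
For each triple $J$, condition on $\sigma^{-1}(J)$ and on the colors outside this set, and apply Theorem~\ref{thm:three} to $G[\sigma^{-1}(J)]$. An edge leaving an $\alpha$-cluster is counted for exactly one triple containing $\alpha$. With $t=|T_\cA|$, the resulting coefficient of $\widehat f_\alpha(\cA)^2$ is
\[
\frac{(k-2)(t+2)-|\partial T_\cA|}{2t^2}-\frac{k-3}{t^2}\geq\frac{k-\Delta}{2t}\geq\frac1{2t},
\]
because $|\partial T_\cA|\leq\Delta t-2(t-1)$. Thus $\|Lf\|^2\geq\frac12\langle f,Lf\rangle$, and every nonzero eigenvalue of $L$ is at least $1/2$.

A function in the kernel of $L$ is invariant under flips of tree clusters. We show by induction on $n$ that these flips connect $\Omega$. Fix a vertex $v$. Two colorings that agree outside $v$ differ by a flip of $\{v\}$, so it suffices to imitate in $G$ the flip of a tree cluster $T$ of $G-v$, say with colors $a,b$. This is immediate if $T$ is also a cluster of $G$. Otherwise we may assume that $v$ has color $a$ and has a neighbor of color $b$ in $T$. If this is its only neighbor of color $b$, then $T\cup\{v\}$ is a tree cluster of $G$, and we flip it. If not, at most $k-2$ colors appear on $N(v)$. We can then recolor $v$ with a color outside $\{a,b\}$ and afterwards flip $T$.

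The kernel therefore consists of the constants, and $\Var(f)\leq2\langle f,Lf\rangle$. Finally,
\[
\langle f,Lf\rangle\leq\E\sum_{\alpha,\cA}\sum_{S\in\cA}\frac{\widehat f_\alpha(\cA)^2}{|S|}
\leq\frac14\,\E\sum_S\frac{(f(\sigma)-f(\sigma^S))^2}{|S|}
\]
by Parseval's identity on each fiber.
\end{proof}

\begin{corollary}\label{cor:free}
There is an approximate sampler for $\Omega$ with running time $\poly(n,k,\log(1/\eps))$, and there is an $\fpras$ for $|\Omega|$ when $k\leq n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:poincare}, the flip dynamics has spectral gap at least $1/(nk)$. It holds with probability at least $1/k$, so it mixes from a greedy coloring in $O(nk(n\log k+\log(1/\eps)))$ steps. For counting, add the edges one at a time as in~\cite{Jerrum}. Adding an edge $uv$ keeps at least half of the colorings, since a coloring with $\sigma(u)=\sigma(v)$ can be repaired injectively by recoloring $u$. Each ratio can therefore be estimated by sampling.
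\end{proof}

\subsection{Concentration}

The next lemma is the standard passage from a Poincar\'e inequality to exponential tails~\cite{GM,AS}. We include the proof because our flips have unbounded size.

\begin{lemma}\label{lem:conc}
Suppose that $\Lambda>0$ and $|f(\sigma)-f(\tau)|\leq\Lambda H(\sigma,\tau)$ for all $\sigma,\tau\in\Omega$. Then, for $t\geq0$,
\[
\Prb\bigl(|f-\E f|\geq t\Lambda\sqrt{kn}\bigr)\leq4e^{-t}.
\]
\end{lemma}

\begin{proof}
Normalize so that $\E f=0$ and $\Lambda\sqrt{kn}=1$. For $0<\lambda\leq1$, put $g=e^{\lambda f/2}$ and $\phi(\lambda)=\E e^{\lambda f}$. The positive part of $g(\sigma)-g(\sigma^S)$ is at most $g(\sigma)\lambda\Lambda|S|/2$. Since flips are involutions, Lemma~\ref{lem:poincare} and \eqref{eq:total} give
\[
\phi(\lambda)-\phi(\lambda/2)^2\leq\E\sum_S\frac{(g(\sigma)-g(\sigma^S))_+^2}{|S|}\leq\frac{\lambda^2}4\phi(\lambda).
\]
Iterating, and using $\phi(2^{-j})^{2^j}\to1$, we get $\phi(1)\leq\prod_{j\geq0}(1-4^{-j-1})^{-2^j}\leq e^{2/3}<2$. Now apply Markov's inequality, and repeat the argument for $-f$.
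\end{proof}

\section{Clusters of a Random Coloring}\label{sec:clusters}

In this section we show that, on nearly every fiber, the sum \eqref{eq:signs} has no large term, many terms of size one, and variance close to $\bchi$.

\subsection{Large Clusters}

\begin{lemma}\label{lem:tail}
Fix $v\in V$ and distinct colors $a,b$. Draw $\sigma$ from $\mu$ conditioned on $\sigma(v)=a$, and let $C$ be the $\{a,b\}$-cluster containing $v$. For every integer $\ell\geq2k$,
\[
\Prb(|C|=\ell)\leq4k\exp\Bigl(-\frac{\ell}{64k^2}\Bigr).
\]
\end{lemma}

\begin{proof}
We reveal colors one at a time, starting with that of $v$. At each step, take the first pair $(p,u)$ of adjacent vertices, in a fixed order, such that $p$ is revealed, $\sigma(p)\in\{a,b\}$, and $u$ is unrevealed. Reveal $u$, and call $\sigma(p)$ the \emph{type} of $u$. When no such pair remains, the revealed vertices are those of $C$ and their neighbors.

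Fix a third color $c$. Let $j\in\{a,b\}$, and let $j'$ be the other element of $\{a,b\}$. We use the following quantities.
\begin{itemize}
\item Let $n_j$ be the number of vertices of $C$ with color $j$. Let $e_{j,c}$ be the number of edges from these vertices to vertices of color $c$.
\item Consider the $\{j,c\}$-clusters that contain a revealed vertex but do not contain $v$. Let $g_j^+$ and $g_j^-$ count those whose first revealed vertex has color $j$ and color $c$, respectively. Put $M_{j,c}=g_j^+-g_j^-$.
\item A \emph{$j$-block} is a component of $G[\sigma^{-1}(\{j,c\})\setminus C]$ that contains a revealed vertex. For $t\in\{a,b\}$, let $B_j^t$ count the $j$-blocks whose first revealed vertex has type $t$.
\end{itemize}

\emph{A deterministic inequality.}
Form a multigraph whose nodes are the $j$-blocks and the vertices of $C$ with color $j$, and whose edges are those counted by $e_{j,c}$. Its components correspond to the $\{j,c\}$-clusters that contain a revealed vertex. The number of nodes minus the number of components is at most the number of edges, so
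\[
n_j+B_j^j+B_j^{j'}-\bigl(g_j^++g_j^-+\one(j=a)\bigr)\leq e_{j,c}.
\]
Consider a cluster counted by $g_j^-$, and let $u$ be its first revealed vertex. If $u$ had type $j$, then the vertex from which it was revealed would be an earlier vertex of the same cluster. So $u$ has type $j'$. It is also the first revealed vertex of its $j$-block, and hence $g_j^-\leq B_j^{j'}$. Since $g_j^++g_j^-=M_{j,c}+2g_j^-$, we obtain
\[
n_j-\one(j=a)\leq e_{j,c}+M_{j,c}+B_j^{j'}-B_j^j .
\]
Adding the two choices of $j$ gives
\[
|C|-1\leq e_{a,c}+e_{b,c}+M_{a,c}+M_{b,c}+Y_c,
\qquad Y_c:=(B_a^b-B_b^b)+(B_b^a-B_a^a).
\]
Now sum over the $k-2$ choices of $c$ and put $Y=\sum_cY_c$. At most $\Delta|C|-2(|C|-1)$ edges leave $C$, and $k-\Delta\geq1$. Therefore
\begin{equation}\label{eq:explore}
|C|-k\leq\sum_{c\notin\{a,b\}}(M_{a,c}+M_{b,c})+Y.
\end{equation}

\emph{Removing $Y$.}
Flip every $\{a,b\}$-cluster other than $C$. This is an involution on the colorings with $\sigma(v)=a$. It changes no revealed color, so it preserves $C$, the order of revelation, and all types. For each $c$ it exchanges the $a$-blocks with the $b$-blocks, and hence exchanges $B_a^t$ with $B_b^t$. Thus it changes the sign of $Y$, and
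\[
\Prb(|C|=\ell)\leq2\,\Prb(|C|=\ell,\ Y\leq0).
\]
On the latter event, \eqref{eq:explore} and $\ell\geq2k$ imply that $M_{j,c}\geq\ell/(4k)$ for one of fewer than $2k$ pairs $(j,c)$.

\emph{The random walks.}
Fix $(j,c)$ and condition on the $\{j,c\}$-fiber, in addition to $\sigma(v)=a$. The signs of the $\{j,c\}$-clusters not containing $v$ are independent and uniform. The next vertex to be revealed is always determined by the colors already seen. So whenever the exploration enters a new such cluster, it sees $j$ or $c$ with equal probability, independently of the past. It follows that $M_{j,c}$ is the position of a simple random walk after $g_j^++g_j^-$ steps. If $|C|=\ell$ and $M_{j,c}\geq0$, then $g_j^-\leq g_j^+\leq\ell$, so at most $2\ell$ steps were taken. By the maximal form of Hoeffding's inequality, the walk reaches $\ell/(4k)$ within $2\ell$ steps with probability at most $\exp(-\ell/(64k^2))$. A union bound over $(j,c)$ completes the proof.
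\end{proof}

\subsection{Singleton Clusters}

With $\Delta+1$ colors, a particular coloring may have no vertex that can be recolored. On average, however, there are many such vertices.

\begin{lemma}\label{lem:single}
Suppose that no component of $G$ is isomorphic to $K_k$. For every pair $\alpha$, the expected number of $\alpha$-clusters of size one is at least $n/k^3$. Moreover, $n/k^3\leq\bchi\leq2kn$.
\end{lemma}

\begin{proof}
Call $v$ \emph{frozen} if all $k$ colors appear on $N[v]$, in which case each appears exactly once. A vertex that is not frozen is a singleton cluster for at least one pair of colors. We claim that, for every $v$, the set $N[v]$ contains an unfrozen vertex with probability at least $1/2$.

This is clear if $v$ has degree less than $k-1$. Otherwise $v$ has two nonadjacent neighbors $u,w$, since its component is not $K_k$. Suppose that every vertex of $N[v]$ is frozen. Then $\{u,v\}$ is a cluster. After it is flipped, the old color of $v$ is absent from $N[w]$, so $w$ is unfrozen. This map is injective, which proves the claim.

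Each vertex lies in at most $k$ sets $N[v]$, so the expected number of unfrozen vertices is at least $n/(2k)$. The first assertion follows by symmetry among the $\binom k2$ pairs. It gives the lower bound on $\bchi$, because singletons have $d_S=1$. For the upper bound, apply Lemma~\ref{lem:poincare} and \eqref{eq:total} to $s_1-s_2$, which changes by at most $2|S|$ when $S$ is flipped.
\end{proof}

\subsection{Typical Colorings}

From here to the end of Section~\ref{subsec:algorithm}, we assume the hypotheses of Theorem~\ref{thm:lclt} and put
\[
\rho=n^{1/100},\qquad\text{so that}\quad k\leq\rho\quad\text{and}\quad\sqrt n=\rho^{50}.
\]
We also assume that $n$ exceeds a sufficiently large absolute constant $n_0$. All implied constants are absolute.

\begin{definition}\label{def:typical}
For $c\in[k-1]$, a coloring is \emph{$c$-typical} if the following hold.
\begin{enumerate}
\item[(T1)] Every $\{c,k\}$-cluster has at most $\rho^{11}$ vertices.
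\item[(T2)] At least $n/(2\rho^3)$ of the $\{c,k\}$-clusters are singletons.
\item[(T3)] $|\chi_{\{c,k\}}-\bchi|\leq\rho^{32}\sqrt n$.
\end{enumerate}
\end{definition}

Note that being $c$-typical depends only on the $\{c,k\}$-fiber.

\begin{lemma}\label{lem:typical}
For each $c\in[k-1]$, a random coloring fails to be $c$-typical with probability at most $e^{-\rho^8}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail} and a union bound over vertices and sizes, (T1) fails with probability at most $p:=4kn^2e^{-\rho^9/64}$.

Let $f_1$ be the number of singleton $\{c,k\}$-clusters, and let $f_2$ be the sum of $d_S^2$ over the $\{c,k\}$-clusters of size at most $\rho^{11}$. Both are functions of the set $U=\sigma^{-1}(\{c,k\})$, and both are defined for every set that induces a bipartite graph. Deleting a vertex from such a set replaces one component by fewer than $k$ components. This changes $f_1$ by at most $\rho$ and $f_2$ by at most $\rho^{23}$. Passing between two sets through their intersection shows that $f_1$ and $f_2$ satisfy the hypothesis of Lemma~\ref{lem:conc} with these constants. With $t=2\rho^8$, we get
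\[
|f_1-\E f_1|\leq2\rho^{9.5}\sqrt n
\qquad\text{and}\qquad
|f_2-\E f_2|\leq2\rho^{31.5}\sqrt n
\]
except with probability $8e^{-2\rho^8}$. The first bound and Lemma~\ref{lem:single} give (T2). Since $|\E f_2-\bchi|\leq n^2p\leq1$, the second bound and (T1) give (T3). Finally, $p+8e^{-2\rho^8}\leq e^{-\rho^8}$.
\end{proof}

\section{Analysis of the Balancing Flips}\label{sec:balance}

Put $R=\rho\sqrt n=n^{0.51}$. We work with size vectors in the window
\[
\cX=\Bigl\{z\in\mathbb Z^k:\ \sum_cz_c=n,\ \ |z_c-n/k|\leq R\text{ for all }c<k\Bigr\}.
\]
For $z\in\cX$ the last coordinate satisfies $|z_k-n/k|\leq(k-1)R$. Define
\[
\gamma(z)=\exp\Bigl(-\frac1{\bchi}\sum_{c=1}^k(z_c-n/k)^2\Bigr),
\qquad\Gamma=\sum_{z\in\cX}\gamma(z).
\]
On $\cX$ we have $\sum_c(z_c-n/k)^2\leq k^2R^2\leq\rho^4n$. Together with Lemma~\ref{lem:single}, and Lemma~\ref{lem:conc} applied to each $s_c$, this gives
\begin{equation}\label{eq:window}
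e^{-\rho^7}\leq\gamma(z)\leq1\ \ (z\in\cX),\qquad
\Gamma\leq n^k,\qquad
\Prb(s(\sigma)\notin\cX)\leq4\rho e^{-\sqrt\rho}.
\end{equation}

\subsection{Balancing One Pair of Colors}

For $c<k$, let $N_c(\sigma,j)$ be the number of colorings in the $\{c,k\}$-fiber of $\sigma$ that have exactly $j$ vertices of color $c$. The next lemma says that, on typical fibers, the ratios of these numbers hardly depend on the fiber.

\begin{lemma}\label{lem:ratio}
Let $\sigma$ be $c$-typical with $z=s(\sigma)\in\cX$. If $z'\in\cX$ agrees with $z$ outside the coordinates $c$ and $k$, then
\[
e^{-\rho^{-7}}\,\frac{\gamma(z')}{\gamma(z)}
\leq\frac{N_c(\sigma,z'_c)}{N_c(\sigma,z_c)}
\leq e^{\rho^{-7}}\,\frac{\gamma(z')}{\gamma(z)} .
\]
\end{lemma}

\begin{proof}
Let $D=\sum_S\xi_Sd_S$ be the value of $s_c-s_k$ at a uniform point of the fiber, and let $\chi=\sum_Sd_S^2$. By (T2), $n/(2\rho^3)\leq\chi\leq n^2$. Let $m$ be an integer with the parity of $D$ and with $|m|\leq\rho^2\sqrt n$. We estimate $\Prb(D=m)$ by the saddle-point method. Put $\theta=m/\chi$, so that $|\theta|\leq2\rho^5/\sqrt n$. Since $D-m$ is even,
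\[
\Prb(D=m)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-wm}\prod_S\cosh(wd_S)\,dt,
\qquad w=\theta+it.
\]

First let $|t|\leq t_0:=\rho^5/\sqrt n$. By (T1), $|wd_S|\leq1/2$ for every $S$, so $\log\cosh(wd_S)=w^2d_S^2/2+O(|w|^4d_S^4)$. The errors sum to $O(|w|^4\rho^{33}n)=O(\rho^{-47})$. The integrand therefore equals
\[
\bigl(1+O(\rho^{-47})\bigr)\,e^{-m^2/(2\chi)}e^{-\chi t^2/2}.
\]
Since $\chi t_0^2\geq\rho^7/2$, this range contains all but an $e^{-\Omega(\rho^7)}$ fraction of $\int_{\mathbb R}e^{-\chi t^2/2}\,dt$.

Now let $t_0<|t|\leq\pi/2$. For every cluster, $|\cosh(wd_S)|\leq\cosh(\theta d_S)\leq e^{\theta^2d_S^2/2}$. For a singleton, the identity $|\cosh w|^2=\cosh^2\theta-\sin^2t$ gives the stronger bound $|\cosh w|\leq e^{-t^2/\pi^2}\cosh\theta$. By (T2), the integrand has modulus at most $e^{-m^2/(2\chi)}e^{-\rho^7/(2\pi^2)}$. Combining the two ranges,
\[
\Prb(D=m)=\bigl(1+O(\rho^{-47})\bigr)\sqrt{\frac2{\pi\chi}}\;e^{-m^2/(2\chi)}.
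\]

By (T3) and Lemma~\ref{lem:single},
\[
\Bigl|\frac{m^2}{2\chi}-\frac{m^2}{2\bchi}\Bigr|
\leq\rho^4n\cdot\rho^{32}\sqrt n\cdot\frac{\rho^6}{n^2}=\rho^{-8}.
\]
Apply these estimates to $m=z_c-z_k$ and $m'=z'_c-z'_k$. Both have the parity of $D$ and modulus at most $kR\leq\rho^2\sqrt n$. The ratio in the lemma is thus $(1+O(\rho^{-8}))\exp(-(m'^2-m^2)/(2\bchi))$. The exponential equals $\gamma(z')/\gamma(z)$, because $z_c+z_k=z'_c+z'_k$.
\end{proof}

\subsection{The Distribution of the Class Sizes}

\begin{lemma}\label{lem:slices}
Every $z\in\cX$ satisfies $\mu(\Omega_z)=(1+O(\rho^{-6}))\gamma(z)/\Gamma$. In particular, $\mu(\Omega_z)\geq e^{-2\rho^7}$, and for each $c<k$ the fraction of $\Omega_z$ that is not $c$-typical is at most $e^{-\rho^8/2}$.
\end{lemma}

\begin{proof}
Put $h(z)=\mu(\Omega_z)/\gamma(z)$. Suppose that $z,z'\in\cX$ agree outside the coordinates $c$ and $k$. Sum Lemma~\ref{lem:ratio} over the $c$-typical fibers that meet $\Omega_z$. By Lemma~\ref{lem:typical} and \eqref{eq:window},
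\[
h(z')\geq e^{-\rho^{-7}}h(z)-e^{\rho^7-\rho^8}.
\]
Any two vectors in $\cX$ are joined by fewer than $k$ such steps inside $\cX$. Hence
\[
\min_{\cX}h\geq e^{-\rho^{-6}}\max_{\cX}h-ke^{\rho^7-\rho^8}.
\]
By \eqref{eq:window}, the average of $h$ with weights $\gamma(z)/\Gamma$ is $(1-O(\rho e^{-\sqrt\rho}))/\Gamma$. Also $1/\Gamma\geq n^{-k}\geq e^{-100\rho\log\rho}$, so the additive error is $O(\rho^{-6}/\Gamma)$. It follows that $h=(1+O(\rho^{-6}))/\Gamma$ throughout $\cX$. The remaining assertions follow from \eqref{eq:window} and Lemma~\ref{lem:typical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lclt}]
The bounds on $\bchi$ are in Lemma~\ref{lem:single}. The finitely many instances with $n\leq n_0$ are absorbed by the implied constant. By Lemma~\ref{lem:slices}, it remains to evaluate $\Gamma$.

View $\gamma$ as a function of $(z_1,\dots,z_{k-1})\in\mathbb R^{k-1}$, with $z_k=n-\sum_{c<k}z_c$. The quadratic form $\sum_{c<k}u_c^2+(\sum_{c<k}u_c)^2$ has determinant $k$, so $\int\gamma=(\pi\bchi)^{(k-1)/2}/\sqrt k$. On the unit cube centered at a point of $\cX$, the function $\log\gamma$ varies by $O(k^2R/\bchi)=O(\rho^{-44})$. Under the Gaussian density proportional to $\gamma$, each coordinate has variance at most $\bchi/2\leq kn$. The mass outside these cubes is therefore at most $2k\exp(-(R-1)^2/(2kn))\leq2ke^{-\rho/3}$. Hence $\Gamma=(1+O(\rho^{-44}))\int\gamma$, and the theorem follows since $\rho^{-6}=n^{-0.06}$.
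\end{proof}

\subsection{Sampling and Counting}\label{subsec:algorithm}

\begin{theorem}\label{thm:few}
Assume the hypotheses of Theorem~\ref{thm:lclt} and $n>n_0$. For every $y\in\cX$, there is an $\fpras$ for $|\Omega_y|$ and an approximate sampler for $\Omega_y$ with running time $\poly(n,1/\eps)$. For $\eps\geq\exp(-n^{0.08}/3)$, the sampler runs in time $\poly(n)$.
\end{theorem}

\begin{proof}
If $\eps<e^{-\rho^8/3}$, then $\mu(\Omega_y)\geq\eps$ by Lemma~\ref{lem:slices}. In this case plain rejection sampling and Corollary~\ref{cor:free} solve both problems in time $\poly(n,1/\eps)$. So assume $\eps\geq e^{-\rho^8/3}$. We describe the algorithms using exact samples from $\mu$. By Corollary~\ref{cor:free}, these can be replaced by approximate samples with negligible total error.

\emph{Preprocessing.}
Draw one coloring and let $\widehat\chi$ be its value of $\chi_{\{1,k\}}$. This coloring is $1$-typical except with probability $e^{-\rho^8}$, and we assume that it is. Replacing $\bchi$ by $\widehat\chi$ then changes $\log\gamma$ by at most $2\rho^{-8}$ on $\cX$. After rounding each of the $k$ factors of the resulting function to a rational number, we obtain a function $\widehat\gamma(z)=\prod_cg(z_c)$ with
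\[
|\log\widehat\gamma(z)-\log\gamma(z)|\leq\rho^{-7}\qquad(z\in\cX).
\]
Its sum $\widehat\Gamma$ over $\cX$ can be computed exactly by dynamic programming.

\emph{One trial.} A trial consists of the following steps.
\begin{itemize}
\item Draw $\sigma_0$ from $\mu$ and put $x=s(\sigma_0)$. Abort if $x\notin\cX$.
\item For $c=1,\dots,k-1$, choose $\sigma_c$ uniformly among the colorings in the $\{c,k\}$-fiber of $\sigma_{c-1}$ that have $y_c$ vertices of color $c$. Abort if there is none.
\item Return $\sigma_{k-1}\in\Omega_y$ and the weight
\[
W=\frac{\widehat\gamma(x)}{\widehat\gamma(y)}\prod_{c=1}^{k-1}\frac{N_c(\sigma_{c-1},y_c)}{N_c(\sigma_{c-1},x_c)}.
\]
\end{itemize}
An aborted trial has $W=0$. If the cluster $S$ has sides of sizes $p_S$ and $q_S$, then $N_c(\sigma,j)$ is the coefficient of $u^j$ in $\prod_S(u^{p_S}+u^{q_S})$. Thus the counts, and the uniform choices, take polynomial time.

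\emph{The reverse process.}
As in annealed importance sampling~\cite{Neal}, we compare a trial with a process that runs backwards. Choose $\sigma_{k-1}$ uniformly from $\Omega_y$, and independently choose $x\in\cX$ with probability $\widehat\gamma(x)/\widehat\Gamma$. For $c=k-1,\dots,1$, choose $\sigma_{c-1}$ uniformly among the colorings in the $\{c,k\}$-fiber of $\sigma_c$ that have $x_c$ vertices of color $c$, aborting if there is none.

The two processes have the same completed paths $\omega=(\sigma_0,\dots,\sigma_{k-1})$. Since $\sigma_{c-1}$ and $\sigma_c$ share a $\{c,k\}$-fiber, the forward and reverse probabilities of $\omega$ are
\[
P(\omega)=\frac1{|\Omega|}\prod_{c<k}\frac1{N_c(\sigma_{c-1},y_c)},
\qquad
Q(\omega)=\frac{\widehat\gamma(x)}{\widehat\Gamma\,|\Omega_y|}\prod_{c<k}\frac1{N_c(\sigma_{c-1},x_c)}.
\]
Consequently,
\begin{equation}\label{eq:reverse}
P(\omega)W(\omega)=\kappa\,Q(\omega),
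\qquad
\kappa:=\frac{\widehat\Gamma}{\widehat\gamma(y)}\cdot\frac{|\Omega_y|}{|\Omega|}=1+O(\rho^{-6}),
\end{equation}
where the estimate for $\kappa$ is Lemma~\ref{lem:slices}. Call a completed path \emph{regular} if $\sigma_c$ is $c$-typical for every $c\in[k-1]$. On a regular path the ratios in Lemma~\ref{lem:ratio} telescope, and $W\leq e^{(k+1)\rho^{-7}}\leq2$.

We next show that the reverse process almost always produces a regular path. Fix $x$, and let $z^c\in\cX$ be the vector whose first $k-1$ coordinates are $y_1,\dots,y_c,x_{c+1},\dots,x_{k-1}$. For $\tau\in\Omega_{z^c}$, let $\nu_c(\tau)$ be the probability that $\sigma_j$ is $j$-typical for all $j>c$ and that $\sigma_c=\tau$. By Lemma~\ref{lem:ratio}, a step from a $c$-typical $\sigma_c$ does not abort. The value $\nu_{c-1}(\tau)$ is zero unless $\tau$ is $c$-typical, and in that case
\[
\nu_{c-1}(\tau)\leq\frac{N_c(\tau,y_c)}{N_c(\tau,x_c)}\max\nu_c
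\leq e^{\rho^{-7}}\frac{\gamma(z^c)}{\gamma(z^{c-1})}\max\nu_c .
\]
Starting from $\nu_{k-1}=1/|\Omega_y|$ and using Lemma~\ref{lem:slices}, we get
\[
\max\nu_c\leq e^{k\rho^{-7}}\frac{\gamma(y)}{\gamma(z^c)\,|\Omega_y|}\leq\frac2{|\Omega_{z^c}|}.
\]
By the last assertion of Lemma~\ref{lem:slices}, typicality first fails at a given index $c$ with probability at most $2e^{-\rho^8/2}$. The regular paths therefore have $Q$-probability at least $1-\zeta$, where $\zeta=2ke^{-\rho^8/2}\leq\eps/10$.

\emph{Sampling.}
Accept a trial with probability $\min\{W,2\}/2$. By \eqref{eq:reverse}, a path $\omega$ is generated and accepted with probability at most $\kappa Q(\omega)/2$, with equality if it is regular. Hence
\begin{equation}\label{eq:mean}
(1-\zeta)\kappa\leq\E_P\min\{W,2\}\leq\kappa ,
\end{equation}
and a trial is accepted with probability at least $1/3$. Conditional on acceptance, each coloring in $\Omega_y$ is returned with probability at most $1/((1-\zeta)|\Omega_y|)$. The output is thus within total variation distance $\zeta$ of uniform. It suffices to run $O(\log(1/\eps))$ trials.

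\emph{Counting.}
By \eqref{eq:mean}, the average of $\min\{W,2\}$ over $O(\eps^{-2})$ trials is within a factor $1\pm\eps/3$ of $\kappa$ with probability at least $0.99$. We estimate $|\Omega|$ to the same accuracy and confidence by Corollary~\ref{cor:free}, and then recover $|\Omega_y|$ from the definition of $\kappa$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The remaining ingredient is the following result for small color classes, which we prove in Section~\ref{sec:many}.

\begin{theorem}\label{thm:many}
Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and let $k\leq n$. Let $y\in\mathbb Z_{\geq0}^k$ have sum $n$ and largest entry $r$. If $n>16\Delta r$, then there is an $\fpras$ for $|\Omega_y|$ and an approximate sampler for $\Omega_y$ with running time $\poly(n,\log(1/\eps))$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
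The size vectors of equitable colorings are the permutations of one vector $y$. It suffices to treat $\Omega_y$: we apply a uniform permutation of the colors to a sample, and we multiply the count by $\binom{k}{n\bmod k}$.

If $k\geq32\Delta$, then $r=\lceil n/k\rceil<2n/k$ gives $16\Delta r<n$, and Theorem~\ref{thm:many} applies. Otherwise $n\geq(32\Delta)^{100}\geq k^{100}$. Also $k\geq3$, since a graph of maximum degree one has a component $K_2$. Theorem~\ref{thm:few} now applies if $n>n_0$, and for $n\leq n_0$ we enumerate all colorings.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Edgeless graphs are trivial, and the case $k\geq32\Delta\geq32$ is covered by Theorem~\ref{thm:main}. So let $k<32\Delta$. Each component $K_k$ has $k!$ colorings, each of which adds one vertex to every class. We color these components independently and remove them. If at least $(32\Delta)^{100}$ vertices remain, then the remaining graph is edgeless or satisfies Theorem~\ref{thm:main}. Otherwise we enumerate its colorings in time depending only on $\Delta$.
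\end{proof}

\begin{remark}\label{rem:hard}
Counting equitable colorings is at least as hard as counting all colorings. Add isolated vertices to $G$ until it has $kr$ vertices, where $r\geq n^2/\eps$. A coloring $\sigma$ of $G$ then has $(kr-n)!/\prod_c(r-s_c(\sigma))!$ equitable extensions. This lies between $(1-n/r)^n\geq1-\eps$ times and one times the quantity $(kr-n)!\,r^n/(r!)^k$, which does not depend on $\sigma$. Galanis, \v{S}tefankovi\v{c}, and Vigoda~\cite{GSV} proved that, for even $k$ with $4\leq k<\Delta$, there is no $\fpras$ for $k$-colorings of graphs of maximum degree $\Delta$ unless $\mathsf{NP}=\mathsf{RP}$. The same therefore holds for equitable colorings.
\end{remark}

\section{Handling Many Colors}\label{sec:many}

We now prove Theorem~\ref{thm:many}. Take $n$ slots, of which $y_c$ have color $c$. A \emph{placement} is a bijection $\varphi$ from $V$ to the slots, and it is \emph{proper} if the coloring it induces is proper. Each element of $\Omega_y$ comes from exactly $\prod_cy_c!$ placements, so it suffices to sample and count proper placements. For a pair $e=\{u,v\}$ of vertices, let $\varphi^{e}=\varphi^{uv}$ be the placement with the slots of $u$ and $v$ exchanged, and put $\varphi^{uu}=\varphi$. The \emph{swap graph} joins two proper placements if they differ by one such exchange.

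\subsection{Connectivity}

We use the switching argument of Sauer and Spencer~\cite{SS}. Fix any placement $\varphi$ and a vertex $x$. For all but at most $2\Delta r$ vertices $w$, the color of $w$ is absent from $N(x)$ and the color of $x$ is absent from $N(w)$. For such a $w$, no edge at $x$ or at $w$ is monochromatic in $\varphi^{xw}$. Repeating this step for each $x$ constructs a proper placement.

\begin{lemma}\label{lem:connected}
If $n>6\Delta r$, then the swap graph is connected.
\end{lemma}

\begin{proof}
We use induction on the number of edges; the edgeless case is clear. Let $x$ be a vertex of positive degree, and let $G'$ be obtained by deleting the edges at $x$. If $\varphi$ is proper for $G'$, call $w$ a \emph{repair} of $\varphi$ when $\varphi^{xw}$ is proper for $G$. All but at most $2\Delta r$ vertices are repairs. If $\varphi$ and $\psi$ differ by one exchange and $z$ repairs both, then $\varphi^{xz}$ and $\psi^{xz}$ are adjacent in the swap graph of $G$, because a conjugate of a transposition is a transposition.

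Let $w,w'$ be two repairs of $\varphi$, and choose a common repair $z$ of $\varphi$, $\varphi^{xw}$, and $\varphi^{xw'}$. Consecutive terms of
\[
\varphi^{xw},\quad(\varphi^{xw})^{xz},\quad\varphi^{xz},\quad(\varphi^{xw'})^{xz},\quad\varphi^{xw'}
\]
are equal or adjacent in the swap graph of $G$. So all repaired versions of $\varphi$ lie in one component. This component does not change along an edge of the swap graph of $G'$, since the two endpoints have a common repair. By induction it is the same for all $\varphi$. Finally, a placement that is proper for $G$ is a repaired version of itself, with $w=x$.
\end{proof}

\subsection{Bounding the Spectral Gap}

Let $\mathcal L$ be the Laplacian of the swap graph. In this subsection, expectations refer to a uniform proper placement. We follow Caputo's reduction of random transpositions to triples~\cite{Caputo}, and bound the effect of the triples on which the edges of $G$ interfere.

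\begin{lemma}\label{lem:swapgap}
Every nonzero eigenvalue of $\mathcal L$ is at least $n-16\Delta r$.
\end{lemma}

\begin{proof}
Fix a function $f$ on proper placements. Put $\nabla_e=f(\varphi)-f(\varphi^e)$ if $\varphi^e$ is proper, and $\nabla_e=0$ otherwise. Then $\mathcal Lf=\sum_e\nabla_e$ and $\langle f,\mathcal Lf\rangle=\frac12\E\sum_e\nabla_e^2$. Expanding the square gives
\begin{equation}\label{eq:expand}
\|\mathcal Lf\|^2=\E\sum_e\nabla_e^2
+\sum_{|T|=3}\E\Bigl[\Bigl(\sum_{e\subset T}\nabla_e\Bigr)^2-\sum_{e\subset T}\nabla_e^2\Bigr]
+2\sum_{\{e,e'\}:\,e\cap e'=\emptyset}\E[\nabla_e\nabla_{e'}].
\end{equation}

\emph{Triples.}
Call a triple $T\subseteq V$ \emph{free} at $\varphi$ if all six rearrangements of its slots are proper. These six placements form a copy of $K_{3,3}$, whose Laplacian has spectral gap $3$. On average over them, $(\sum_{e\subset T}\nabla_e)^2$ is therefore at least $\frac32\sum_{e\subset T}\nabla_e^2$. Where $T$ is not free we discard the square. The term of $T$ in \eqref{eq:expand} is thus at least
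\[
\E\sum_{e\subset T}\nabla_e^2\Bigl(\frac12-\frac32\,\one(T\text{ is not free})\Bigr).
\]
Suppose that $\varphi$ and $\varphi^{uv}$ are proper. All but at most $4\Delta r$ vertices $w\notin\{u,v\}$ have two properties: the color of $w$ is absent from $N(u)\cup N(v)$, and the colors of $u$ and $v$ are absent from $N(w)$. For such a $w$ the triple $\{u,v,w\}$ is free. Indeed, no rearrangement creates a conflict with a vertex outside the triple. The only possible edge inside the triple is $uv$, and if it is present then the three colors are distinct.

\emph{Disjoint pairs.}
Consider the four placements generated by disjoint exchanges $e$ and $e'$. If all four are proper, then $\nabla_e\nabla_{e'}$ has nonnegative average over them, since the two difference operators commute and are positive semidefinite. Otherwise $\nabla_e\nabla_{e'}$ vanishes unless $\varphi^e$ and $\varphi^{e'}$ are proper and the double exchange is not. In that case we use $2\nabla_e\nabla_{e'}\geq-\nabla_e^2-\nabla_{e'}^2$.

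A conflict created only by the double exchange joins a vertex of $e$ to a vertex of $e'$. So we may write $e=\{u,v\}$ and $e'=\{u',v'\}$, where $u'\in N(u)$ and $v'$ has the same color as $v$ in $\varphi$. For given $\varphi$ and $e$, there are at most $2\Delta r$ such pairs $e'$.

Substituting these bounds in \eqref{eq:expand} gives
\[
\|\mathcal Lf\|^2\geq\Bigl(1+\frac{n-2}2-6\Delta r-2\Delta r\Bigr)\E\sum_e\nabla_e^2
=(n-16\Delta r)\langle f,\mathcal Lf\rangle.
\]
Taking $f$ to be an eigenfunction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Consider the lazy chain that chooses a uniform pair of vertices and, with probability $1/2$, exchanges their slots if the result is proper. Since $n-16\Delta r\geq1$, Lemmas~\ref{lem:connected} and~\ref{lem:swapgap} show that its spectral gap is at least $1/n^2$. It therefore mixes in $O(n^2(n\log n+\log(1/\eps)))$ steps. The same holds for every spanning subgraph of $G$.

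For counting, start from the $n!$ placements of the edgeless graph and add the edges one at a time. When an edge at $x$ is added, every previously proper placement has a repair $w$, and the map $\varphi\mapsto\varphi^{xw}$ is at most $n$-to-one. Each ratio of consecutive counts is thus at least $1/n$ and can be estimated by sampling.
\end{proof}

\section{Conclusions}

The main question left open is whether the size hypothesis in Theorem~\ref{thm:main} can be removed when $\Delta+1\leq k<32\Delta$. For $n=rk$, an equitable coloring of $G$ is an ordered partition of the complement of $G$ into copies of $K_r$. A positive answer would therefore give an $\fpras$ for $K_r$-factors in graphs of minimum degree at least $(1-1/r)n$. The exponent $100$ can surely be lowered, but the Gaussian approximation has a natural limit. By Stirling's formula, the ratio of the two sides in Theorem~\ref{thm:lclt} no longer tends to one when $k$ has order $\sqrt n$, even for the edgeless graph.

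A second question concerns $k=\Delta$, which lies between our algorithms and the hardness result in Remark~\ref{rem:hard}. There the factor $k-\Delta$ vanishes in the proofs of Lemmas~\ref{lem:poincare} and~\ref{lem:tail}, and a different treatment of large clusters would be needed.

\end{document}
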